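\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\s}{\mathbf s}
\newcommand{\w}{\mathbf w}

\title{The number of phases in a universal formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A universal formula is a fixed expression that approximates every continuous function on a cube as its parameters vary. An elementary formula can be universal only if it applies a trigonometric function to some unbounded argument. We call such arguments \emph{phases} and ask how many are needed. For functions of $d$ variables the answer is exactly $2d+1$, and for maps into $\R^p$ it is $2d+p$. If the phases may have jumps, the answer drops to $d+p$. The upper bounds are attained by explicit formulas. The lower bounds allow any depth, any number of parameters, and any additional operations definable in an o-minimal structure. In particular, a fixed-size universal network with conventional continuous activations needs at least $2d+p$ oscillating neurons, however large the rest of it is. Our main tool is a theorem on lattice points in definable sets, whose hypothesis is stated in terms of asymptotic dimension.
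\end{abstract}

\section{Introduction}
A parameterized expression is called a \emph{universal formula} if, with the expression fixed and only the parameters changing, it approximates any continuous function on a cube to any accuracy. Boshernitzan \cite{bosh} found such a formula containing an integral, and Laczkovich and Ruzsa \cite{lr} showed that elementary operations suffice. There are also universal neural networks of fixed size. They use the activations $\sin$ and $\arcsin$ \cite{yar21}, or an activation with a triangular-wave branch \cite{zsy,lsyz}.

All these examples contain periodic functions, and Yarotsky \cite{yar23} explains why. If every sine in an elementary formula has a bounded argument, the formula has finite VC-dimension and so is not universal. The same holds for any model definable in an o-minimal structure \cite{vdd,kratsios}. Universality thus depends on a single resource: the unbounded arguments of trigonometric functions. We call these arguments \emph{phases}, counting $\sin\theta$ and $\cos\theta$ as one phase, and ask: \emph{how many phases does a universal formula need, if all non-oscillating operations are free?}

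The usual measures of expressiveness do not answer this question. The one-phase family $c\sin(\omega e^{bx}+h)$ already has infinite VC-dimension, and it even approximates arbitrary data on any finite subset of $[0,1]$ \cite[Theorem 8]{yar23}. In the terminology of \cite{yar23}, it belongs to the class $\mathcal G_1$ of finitely universal families, though not to the class $\mathcal G_2$ of uniformly universal ones. Any lower bound greater than one must therefore use the behavior of the formula on an infinite set. Counting parameters does not help either, since one real parameter can store a table of any length.

We know of no earlier lower bound beyond one phase. The closest results count other things. Cheng, Wang and Wang \cite{cww} study the least total number of neurons in a layered network; for a continuous activation and $d=2$ they show that three hidden neurons are not enough \cite[Proposition E.1]{cww}. Sternfeld \cite{sternfeld} proved that for $d\ge2$ the number $2d+1$ of terms in Kolmogorov's superposition theorem \cite{kolmogorov} cannot be reduced. Both results allow arbitrary continuous univariate functions but prescribe how they are combined. In our problem the architecture is unrestricted.

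\paragraph{Our contribution.} We answer the question for maps $[0,1]^d\to\R^p$, for all $d,p\ge1$.
\begin{enumerate}
\item We define formulas with $k$ phases over an arbitrary o-minimal supply of operations. The least $k$ compatible with universality is $2d+p$ if the phases are continuous, and $d+p$ otherwise (Section~\ref{sec:phases}). In particular, a univariate elementary universal formula needs three phases, and three suffice.
\item We give an explicit analytic elementary universal formula with $2d+p$ phases (Section~\ref{sec:upper}).
\item We prove that a definable set containing a sufficiently rich $d$-dimensional configuration of lattice points covers, modulo the lattice, a whole rational subspace of dimension at least $d$ (Section~\ref{sec:lattice}).
\item We deduce the lower bounds in a strong form: a generic continuous map is not a limit point of any formula with fewer phases (Section~\ref{sec:lower}).
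\item We obtain an architecture-independent lower bound on the number of oscillating neurons in a universal network (Section~\ref{sec:nn}).
\end{enumerate}
The two longer proofs are given in the appendices named in the theorem headings.

\section{Tame operations and phases}\label{sec:phases}
Fix an o-minimal expansion of the real field \cite{vdd} in which $\exp$ and the restriction of $\sin$ to $[0,2\pi]$ are definable. We call a set or function \emph{tame} if it is definable, with parameters, in this structure. Tame functions are closed under composition and finite branching. They include the arithmetic operations, roots, $\exp$, $\ln$, $\arcsin$, and $\sin$ on any bounded interval. The structure can be chosen to contain also all analytic functions on compact boxes and the error function \cite{vddm,speis}.

Let $Q=[0,1]^d$ and $\s(t)=(\cos2\pi t,\sin2\pi t)$. A \emph{formula with $k$ phases} is a family of maps $f_\w:Q\to\R^p$ computed by
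\begin{equation}\label{eq:formula}
\begin{aligned}
\theta_j&=g_j\big(x,\w,\s(\theta_1),\ldots,\s(\theta_{j-1})\big),\qquad j=1,\ldots,k,\\
f_\w(x)&=g_{k+1}\big(x,\w,\s(\theta_1),\ldots,\s(\theta_k)\big),
\end{aligned}
\end{equation}
where $g_1,\ldots,g_{k+1}$ are fixed tame functions and $\w$ ranges over an arbitrary subset of a Euclidean space. Partially defined $g_j$ are extended by zero. The formula is \emph{continuous} if the phases $\theta_1,\ldots,\theta_k$ are continuous in $x$ for each admissible $\w$. It is \emph{universal} if every $f\in C(Q,\R^p)$ is a uniform limit of maps $f_\w$.

Any elementary expression that is well defined on $Q$ is a continuous formula. Its phases are, up to the factor $2\pi$, the distinct arguments of its sines and cosines. Arguments that stay bounded for all $x$ and $\w$ need not be counted. Our main result is the following.

\begin{theorem}\label{th:main}
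Let $d,p\ge1$. The least number of phases in a continuous universal formula is $2d+p$. Without the continuity requirement, the least number is $d+p$.
\end{theorem}
This follows from Theorems~\ref{th:upper} and~\ref{th:lower} below.

\paragraph{Tame families.} By a \emph{tame family} we mean any collection of fibers $V_b=\{v:(b,v)\in V\}$ of a single tame set $V$; it need not contain all the fibers. A first-order construction applied to the members of a tame family produces a tame family. We use two known facts.
\begin{description}
\item[(T1) Cell decomposition \cite{vdd}.] A tame set is a finite union of $C^2$ cells. If $V\neq\emptyset$ is tame, then $\dim(\overline V\setminus V)<\dim V$. The boundary of a tame subset of $\R^m$ has dimension $<m$. Cell decomposition is uniform in tame families. In particular, the members have boundedly many connected components, these components form a tame family, and a finite subset meeting every component can be chosen definably in $b$.
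\item[(T2) Limits \cite{vddlim,ls}.] Make the closed subsets of $\R^m$ into a compact metric space by adding the point $\infty$ to each of them and using the Hausdorff distance on the sphere. Suppose that all members of a tame family have dimension $\le l$. Then their closures, together with all limits of these closures, form a tame family of sets of dimension $\le l$.
\end{description}
Unless stated otherwise, distances refer to the maximum norm $|\cdot|$. For $V\subset\R^m$ we write $N_\rho(V)=V+[-\rho,\rho]^m$.

\section{A universal formula with $2d+p$ phases}\label{sec:upper}
As in \cite{yar21}, we find the grid cell containing $x$ by means of a staircase function, and read a value from a table stored in one frequency. A continuous staircase fails near the cell walls, so we use several shifted grids, following Kolmogorov and Ostrand \cite{kolmogorov,ostrand}. Two observations save phases. First, all the grids can share the same $d$ phases. Second, the failure of at most $d$ grids at a point can be repaired by a Reed--Solomon type erasure code.

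Put $K=d+p$ and $\beta=1-\cos\frac{\pi}{2K}$. For $\eta>0$ let
\begin{equation}\label{eq:kappa}
\mu(t)=\eta\ln\Big(1+e^{(1+\cos2\pi t-\beta)/\eta}\Big),\qquad
\kappa(t)=t-\frac1\pi\arctan\frac{\sin2\pi t}{\beta+\mu(t)}.
\end{equation}
For $j=1,\ldots,K$ let $\mathbf v_j=(1,j,\ldots,j^{p-1})^T$ and
\[
\mu_j(x)=\prod_{l=1}^d\mu\big(Nx_l+\tfrac jK\big),\qquad
J_j(x)=\sum_{l=1}^d(N+2)^{l-1}\kappa\big(Nx_l+\tfrac jK\big).
\]
Our formula has the parameters $\w=(N,\eta,c,\omega_1,\ldots,\omega_K)$ and reads
\begin{equation}\label{eq:univ}
f_\w(x)=c\,\Big(\sum_{j=1}^K\mu_j(x)\mathbf v_j\mathbf v_j^T\Big)^{-1}\sum_{j=1}^K\mu_j(x)\sin\big(2\pi\omega_je^{J_j(x)}\big)\mathbf v_j .
\end{equation}

\begin{theorem}\label{th:upper}\hfill
\begin{enumerate}
\item Expression \eqref{eq:univ} is an analytic elementary universal formula with $2d+p$ phases.
\item There is a discontinuous universal formula with $d+p$ phases.
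\end{enumerate}
\end{theorem}
\begin{proof}
1. The vector $\s(Nx_l+j/K)$ is a fixed rotation of $\s(Nx_l)$. The phases are therefore $Nx_1,\ldots,Nx_d$ and the $K$ quantities $\omega_je^{J_j}$. The matrix in \eqref{eq:univ} is positive definite, since $\mu_j>0$ and any $p$ of the vectors $\mathbf v_j$ form a basis.

Consider first the limiting case $\eta=0$, in which $\mu(t)=\max(1+\cos2\pi t-\beta,0)$. Then $\mu$ vanishes only within $\frac1{4K}$ of $\frac12+\Z$. Each coordinate $x_l$ thus annihilates at most one weight $\mu_j$. At least $p$ weights are positive at every point, so the matrix remains invertible. If $\mu(t)>0$, the fraction in \eqref{eq:kappa} equals $\tan\pi t$, and $\kappa(t)$ is the integer nearest to $t$. Hence, for $N\in\mathbb N$, the function $J_j$ takes finitely many integer values on $\{\mu_j>0\}$, each on a set of diameter $\le1/N$.

Fix $f\in C(Q,\R^p)$ and $\epsilon>0$. Take $c>\max_{j,x}|\mathbf v_j\cdot f(x)|$ and a large $N$. The numbers $e^0,e^1,e^2,\ldots$ are rationally independent, because $e$ is transcendental. By Kronecker's theorem and the uniform continuity of $f$, there are $\omega_j$ such that
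\[
\big|c\sin(2\pi\omega_je^{J_j(x)})-\mathbf v_j\cdot f(x)\big|<\epsilon\quad\text{whenever }\mu_j(x)>0.
\]
Then $f_\w-f$ is a linear combination, with coefficients of size $<\epsilon$, of the vectors $(\sum_i\mu_i\mathbf v_i\mathbf v_i^T)^{-1}\mu_j\mathbf v_j$. These vectors are fixed continuous periodic functions of $Nx$. Thus $\|f_\w-f\|_\infty\le C(d,p)\epsilon$. Finally, with the other parameters fixed, \eqref{eq:univ} converges uniformly to the limiting case as $\eta\to0$.

2. The fractional part of $t$ is a tame function of $\s(t)$. So $J=\sum_l(N+1)^{l-1}\lfloor Nx_l\rfloor$ can be computed with $d$ phases. The formula $\big(c\sin(2\pi\omega_je^{J})\big)_{j=1}^p$ is universal, again by Kronecker's theorem.
\end{proof}

\section{Lattice points in tame sets}\label{sec:lattice}
Once the integer parts of the phases are known, formula \eqref{eq:formula} becomes tame. Whether it takes a given value near a given point is therefore a question of whether a certain tame set $W\subset\R^k$ meets $\Z^k$. The answer can depend erratically on the parameters of $W$, and this is how \eqref{eq:univ} stores its tables. There is, however, a definable sufficient condition: finitely many given lattice translates of $W$ cover a fundamental domain of some affine lattice plane. We show that such a condition must hold when the lattice points of $W$ are $d$-dimensional in a coarse topological sense.

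For a positive integer $r$, an \emph{$r$-chain} is a finite sequence of points with consecutive distances $\le r$. A set $S\subset\Z^k$ is \emph{$(r,L)$-colorable} if it has a coloring with $d$ colors in which every monochromatic $r$-chain has diameter $\le L$. A family of sets is \emph{$r$-thin} if all its members are $(r,L)$-colorable with the same $L$. It is \emph{thin} if it is $r$-thin for every $r$. In other words, a thin family has asymptotic dimension uniformly at most $d-1$, in the sense of Gromov (see \cite{bd}). A linear subspace is \emph{rational} if it is spanned by integer vectors.

\begin{theorem}[\ref{app:lattice}]\label{th:lattice}
Let $\mathcal P$ be a family of finite subsets of $\Z^k$, closed under integer translations and under taking subsets. Suppose that $\mathcal P$ is not thin. Then there is a rational subspace $E\subset\R^k$ with $\dim E\ge d$ and the following property. For every tame family $\mathcal W$ of subsets of $\R^k$ there is $P\in\mathcal P$, $P\subset E$, such that
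\begin{equation}\label{eq:cover}
P\subset W\in\mathcal W\quad\Longrightarrow\quad (W\cap E)+(\Z^k\cap E)=E.
\end{equation}
\end{theorem}

For $d=1$ the hypothesis says that $\mathcal P$ contains chains with bounded steps and unbounded diameter. If these chains run along a rational line, $E$ can be that line. If they follow a line of irrational slope in the plane, $E$ is the whole plane. A large number of lattice points would not be enough, as the parabola $y=x^2$ shows.

The proof takes a smallest subspace $E$ in which $\mathcal P$ is still not thin. The main observation concerns a tame hypersurface of $E$. Outside a subset of lower dimension, its germs at neighboring lattice points are translates of each other. This confines chains of lattice points to hyperplanes, where they form a thin family by the choice of $E$. We can thus discard the points very close to the boundary of $W\cap E$. If the conclusion of \eqref{eq:cover} fails, the remaining points can be discarded too, by Khinchin's flatness theorem.

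Earlier work on tame sets and lattices includes the description of closures of their images in tori by Peterzil and Starchenko \cite{ps}, and the estimates for the number of lattice points in terms of volume by Barroero and Widmer \cite{bw}. For our purposes we need exact covering, for sets that may have zero volume.

\section{Lower bounds}\label{sec:lower}
Call $f\in C(Q,\R^p)$ \emph{wild} if its graph $\Gamma\subset\R^{d+p}$ contains no regular $C^2$ arc and cannot be covered by countably many $C^1$ submanifolds of positive codimension. This notion does not depend on the formula or on the o-minimal structure.

\begin{theorem}[\ref{app:lower}]\label{th:lower}\hfill
\begin{enumerate}
\item Wild maps form a residual subset of $C(Q,\R^p)$.
\item Suppose that a wild map is a uniform limit of maps $f_\w$ given by a formula with $k$ phases. Then $k\ge d+p$. If the formula is continuous, then $k\ge2d+p$.
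\end{enumerate}
\end{theorem}

The first bound is a dimension count. The graph of $f_\w$ consists of tame pieces indexed by the vector $\lfloor\theta\rfloor\in\Z^k$ of integer parts of the phases. If $f_\w$ is close to a wild map, each piece is close to a finite set. Letting the index range over $\R^k$, we find that $\Gamma$ lies in a tame set of dimension $\le k$.

For continuous phases, the Hex theorem shows that the indices occurring near any point of $\Gamma$ form a family that is not thin. Theorem~\ref{th:lattice} then provides at least $d$ directions in the index space along which integrality is automatic. Only the remaining $k-d$ directions contribute to the dimension count, and so $k-d\ge d+p$.

\section{Neural networks}\label{sec:nn}
Call a continuous activation \emph{oscillating} if it has the form $\sigma(u)=g(u,\s(u/T))$ with a tame $g$ and some $T>0$, but is not itself tame. Examples are $\sin u$, $u+\sin^2u$, $e^{-u^2}\cos u$, the triangular wave, and the universal activation of \cite{zsy}. Consider a feedforward network on any finite directed acyclic graph. Suppose that each unit either applies an oscillating activation to an affine function of its inputs, or computes a continuous tame function of its inputs and weights. The second option covers products, ReLU, sigmoid, softplus, GELU, $\arcsin$ and softmax.

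\begin{theorem}\label{th:nn}
If such a network is universal for $C([0,1]^d,\R^p)$, then it has at least $2d+p$ oscillating units. There is a universal network of this kind whose only oscillating units are $3d+p$ sines.
\end{theorem}
\begin{proof}
List the oscillating units in an order compatible with the graph. Their rescaled arguments $u/T$ are the phases of a continuous formula, so Theorem~\ref{th:lower} applies. For the second claim, \eqref{eq:univ} uses two sines for each phase $Nx_l$ and one for each of the other $d+p$ phases.
\end{proof}

Some restriction on the activations is necessary. If a continuous activation contains translates of all rational polynomials on $[0,1]$, in the spirit of \cite{mp}, then a single neuron is universal for $d=p=1$.

\section{Discussion}
\paragraph{The expressiveness classes.} For univariate continuous formulas, the least numbers of phases needed for infinite VC-dimension, for the class $\mathcal G_1$ and for the class $\mathcal G_2$ are $1$, $1$ and $3$. Counting phases thus gives a criterion for excluding a family from $\mathcal G_2$ that requires no description of its limit points. The families $H^\sigma$ and $H^{(5)}_1$ of \cite{yar23} are special cases. Boshernitzan's formula \cite{bosh} has only two phases, but they stand under an integral sign. By Theorem~\ref{th:main}, no continuous tame operations can take the place of that integration.

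\paragraph{The cost of continuity.} The two numbers in Theorem~\ref{th:main} differ by $d$, the topological dimension of the domain. For scalar outputs the total equals the number of terms in Kolmogorov's theorem. Unlike Sternfeld's bound for that theorem, ours also holds for $d=1$.

\paragraph{Open questions.} If $\sin\theta$ and $\cos\theta$ are counted separately, Theorem~\ref{th:nn} places the minimum between $2d+p$ and $3d+p$. We do not know its exact value. Our lower bounds also rely on uniform convergence, and we have not determined the least number of phases needed for approximation in measure.

\begin{thebibliography}{99}
\bibitem{bw} F. Barroero and M. Widmer. Counting lattice points and o-minimal structures. \emph{Int. Math. Res. Not.}, 2014. arXiv:1210.5943.
\bibitem{bd} G. Bell and A. Dranishnikov. Asymptotic dimension. \emph{Topology Appl.}, 155, 2008.
\bibitem{bosh} M. Boshernitzan. Universal formulae and universal differential equations. \emph{Ann. of Math.}, 124, 1986.
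\bibitem{cww} Z. Cheng, L.-L. Wang, and Z. Wang. Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity. arXiv:2609.35628, 2026.
\bibitem{borel} C. Conley, S. Jackson, A. Marks, B. Seward, and R. Tucker-Drob. Borel asymptotic dimension and hyperfinite equivalence relations. \emph{Duke Math. J.}, 172, 2023.
\bibitem{vdd} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{vddlim} L. van den Dries. Limit sets in o-minimal structures. In \emph{O-minimal Structures (Lisbon, 2003)}, pages 172--215. Cuvillier, 2005.
\bibitem{vddm} L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. \emph{Israel J. Math.}, 85, 1994.
\bibitem{gale} D. Gale. The game of Hex and the Brouwer fixed-point theorem. \emph{Amer. Math. Monthly}, 86, 1979.
\bibitem{kl} R. Kannan and L. Lov\'asz. Covering minima and lattice-point-free convex bodies. \emph{Ann. of Math.}, 128, 1988.
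\bibitem{kolmogorov} A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR}, 114, 1957.
\bibitem{kratsios} A. Kratsios, G. Cousins, H. S\'aez de Oc\'ariz Borde, B. J. Kim, and S. Brugiapaglia. Every feedforward neural network definable in an o-minimal structure has finite sample complexity. arXiv:2605.07097, 2026.
\bibitem{lr} M. Laczkovich and I. Z. Ruzsa. Elementary and integral-elementary functions. \emph{Illinois J. Math.}, 44, 2000.
\bibitem{lsyz} B. Li, Z. Shen, H. Yang, and S. Zhang. Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710, 2026.
\bibitem{ls} J.-M. Lion and P. Speissegger. A geometric proof of the definability of Hausdorff limits. \emph{Selecta Math.}, 10, 2004.
\bibitem{mp} V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing}, 25, 1999.
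\bibitem{ostrand} P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. \emph{Bull. Amer. Math. Soc.}, 71, 1965.
\bibitem{ps} Y. Peterzil and S. Starchenko. Algebraic and o-minimal flows on complex and real tori. \emph{Adv. Math.}, 333, 2018. arXiv:1701.09080.
\bibitem{speis} P. Speissegger. The Pfaffian closure of an o-minimal structure. \emph{J. Reine Angew. Math.}, 508, 1999.
\bibitem{sternfeld} Y. Sternfeld. Dimension, superposition of functions and separation of points, in compact metric spaces. \emph{Israel J. Math.}, 50, 1985.
\bibitem{yar21} D. Yarotsky. Elementary superexpressive activations. In \emph{ICML}, 2021.
\bibitem{yar23} D. Yarotsky. Structure of universal formulas. In \emph{NeurIPS}, 2023. arXiv:2311.03910.
\bibitem{zsy} S. Zhang, Z. Shen, and H. Yang. Deep network approximation: achieving arbitrary accuracy with fixed number of neurons. \emph{J. Mach. Learn. Res.}, 23, 2022.
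\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{th:lattice}}\label{app:lattice}
We begin with three standard properties of asymptotic dimension, with proofs in the form that we need. The first is the finite union theorem \cite{bd}. The second is a local-to-global principle of a kind also found in \cite{borel}.

\begin{lemma}\label{lm:thin}\hfill
\begin{enumerate}
\item If $\mathcal A$ is $r$-thin and $\mathcal B$ is thin, then $\{A\cup B:A\in\mathcal A,\ B\in\mathcal B\}$ is $r$-thin.
\item If $\mathcal B$ is thin, then for every $r$ there is $R$ with the following property. The sets $S\subset\Z^k$ all of whose subsets of diameter $\le R$ belong to $\mathcal B$ form an $r$-thin family.
\item The subsets of a fixed subgroup of rank $<d$ form a thin family.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Suppose that $A$ is $(r,L)$-colorable and $B$ is $(L+2r,L')$-colorable. Use the coloring of $B$ on $B$, and that of $A$ on $A\setminus B$. In a monochromatic $r$-chain, every run of consecutive points outside $B$ has diameter $\le L$. The points of the chain that lie in $B$ therefore form a monochromatic $(L+2r)$-chain. If there are any, every point of the chain is within $L+r$ of one of them. So $A\cup B$ is $(r,L'+2L+2r)$-colorable.

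2. Choose $L(s)$ so that all members of $\mathcal B$ are $(s,L(s))$-colorable. Tile $\Z^k$ by cubes of side $R$, and split the cubes into $2^k$ classes by the parities of their positions. Distinct cubes of one class are more than $R$ apart. So the part of $S$ lying in one class is $(s,L(s))$-colorable for every $s\le R$. Merge the $2^k$ parts one at a time as in part 1. This uses finitely many values of $s$, which do not depend on $R$ or $S$. Take $R$ larger than all of them.

3. Injective homomorphisms of lattices are bi-Lipschitz, so it suffices to color $\Z^{d-1}$. Split the residues modulo $dr$ into $d$ blocks of $r$ consecutive residues. Color a point by a block that contains none of its $d-1$ coordinates. No coordinate of a monochromatic $r$-chain can jump over that block, so the chain has diameter $\le dr$.
\end{proof}

For a rational subspace $E$ let $\mathcal P_E=\{P\in\mathcal P:P\subset E\}$. Choose $E$ of the least dimension $m$ for which $\mathcal P_E$ is not thin. By Lemma~\ref{lm:thin}(3), $m\ge d$. Choose a basis of $\Z^k\cap E$ to identify this lattice with $\Z^m$, and $E$ with $\R^m$. We refer to the members of $\mathcal P_E$ as \emph{patterns}.

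Call a family $\mathcal V$ of subsets of $\R^m$ \emph{$r$-negligible} if the patterns contained in members of $\mathcal V$ form an $r$-thin family. Call it \emph{negligible} if this holds for all $r$. Subsets of patterns are patterns, so Lemma~\ref{lm:thin} gives two rules.
\begin{description}
\item[Union rule.] If $\mathcal A$ is $r$-negligible and $\mathcal B$ is negligible, then the family of unions $A\cup B$ is $r$-negligible. In particular, unions of a bounded number of members of a negligible family form a negligible family.
\item[Local rule.] If $\mathcal B$ is negligible, then for every $r$ there is $R$ with the following property. If each pattern of diameter $\le R$ lying in a member of $\mathcal A$ also lies in a member of $\mathcal B$, then $\mathcal A$ is $r$-negligible.
\end{description}
We will prove the following statement:
\begin{equation}\label{eq:goal}
\text{every tame family of sets $W\subset\R^m$ with $W+\Z^m\ne\R^m$ is negligible.}
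\end{equation}
This implies the theorem. Indeed, apply it to those sets $W\cap E$, $W\in\mathcal W$, for which the conclusion of \eqref{eq:cover} fails. Since $\mathcal P_E$ is not thin, some pattern lies in none of them.

\paragraph{Step 1: Hyperplanes.} \emph{The family of all affine hyperplanes is negligible.}

Fix $r$. The \emph{$r$-components} of a pattern, that is, its maximal subsets connected by $r$-chains, can be colored independently. Suppose that the pattern lies in a hyperplane $H$. Then each $r$-component lies in an integer translate of the subspace $E'$ spanned by the integer vectors of norm $\le r$ parallel to $H$. There are finitely many possible $E'$. Each is a proper rational subspace of $E$, so $\mathcal P_{E'}$ is thin by the choice of $E$.

\paragraph{Step 2: Sets of positive codimension.} \emph{Every tame family $\mathcal V$ of sets of dimension $\le l<m$ is negligible.}

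We use induction on $l$, starting with the empty set. Fix $r$ and $V\in\mathcal V$. For $u,v\in V$ write $u\sim v$ if $V-u$ and $V-v$ coincide in a neighborhood of $0$. Let
\[
V'=\{v\in V:\ v+n\in V\text{ and }v+n\not\sim v\text{ for some }n\in\Z^m,\ |n|\le r\}.
\]
If $n$ witnesses that $v\in V'$, then $v\in\overline D\setminus D$, where $D$ is the symmetric difference of $V$ and $V-n$. So $\dim V'<l$ by (T1). The sets $V'$ form a tame family, which is negligible by induction.

Let $\Sigma$ be an equivalence class of $\sim$, and let $u,v\in\Sigma$. For all small $h$ we have $u+h\in V$ if and only if $v+h\in V$, and in that case $u+h\sim v+h$. Hence the germs of $\Sigma$ at $u$ and $v$ are translates of each other. Being tame, $\Sigma$ is a $C^1$ submanifold near at least one of its points. It is therefore a $C^1$ submanifold with the same tangent space at all points. Since $\dim\Sigma<m$, each connected component of $\Sigma$ lies in a hyperplane.

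The classes $\Sigma$, taken over all $V\in\mathcal V$, form a tame family and so have boundedly many components. By Step 1 and the union rule, they form a negligible family. Every $r$-component of a pattern in $V\setminus V'$ lies in a single class. Thus the family of the sets $V\setminus V'$ is $r$-negligible. By the union rule, so is $\mathcal V$.

\paragraph{Step 3: Small neighborhoods.} \emph{For $\mathcal V$ as in Step 2 and any $r$, there is $\epsilon>0$ such that $\{N_\epsilon(V):V\in\mathcal V\}$ is $r$-negligible.}

We may enlarge $\mathcal V$ so that it is translation invariant. Let $\mathcal V^*$ be the family of closures and limits given by (T2). It is negligible by Step 2. Take $R$ from the local rule for $\mathcal V^*$ and $r$.

Suppose that a pattern lies, for every $\epsilon>0$, in the $\epsilon$-neighborhood of some member of $\mathcal V$. Then by compactness it lies in a member of $\mathcal V^*$. Up to translation, there are only finitely many patterns of diameter $\le R$. So for a sufficiently small $\epsilon$, each such pattern lying in some $N_\epsilon(V)$ lies in a member of $\mathcal V^*$. The local rule applies.

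\paragraph{Step 4: Sets that keep away from a coset.} Fix $0<\epsilon\le1$. Call $Z\subset\R^m$ \emph{sparse} if its distance from some coset $\phi+\Z^m$ is at least $\epsilon$. \emph{For every tame family of sparse sets $Z$ and every $\rho\ge0$, the family of the sets $N_\rho(Z)$ is negligible.}

We use Khinchin's flatness theorem (see \cite{kl}): if a convex body in $\R^m$ misses a coset of $\Z^m$, then for some $\chi\in\Z^m\setminus\{0\}$ the function $v\mapsto\chi\cdot v$ varies on it by at most a constant $C_m$. Let $T$ be a nonempty compact convex set at distance $\ge\epsilon/2$ from a coset. Apply the theorem to $N_{\epsilon/4}(T)$. This body contains a cube of side $\epsilon/2$, so $\|\chi\|_1\le2C_m/\epsilon$. Consequently,
\begin{equation}\label{eq:flat}
\Z^m\cap N_{\rho+1}(T)\ \text{ lies in a union of at most }C=C(m,\epsilon,\rho)\text{ hyperplanes.}
\end{equation}

We now use induction on the largest dimension $l$ of the sets $Z$, again starting with the empty set. Split the $l$-dimensional smooth part of $Z$ according to which Pl\"ucker coordinate of the tangent space is largest in absolute value. Decompose each part into cells, with the corresponding $l$ coordinates placed first. Pieces of dimension $<l$ are covered by the induction hypothesis. By the union rule, we may thus assume that, up to a permutation of coordinates, $Z$ is the graph of a $C^1$ map $g:U\to\R^{m-l}$ on an open set $U\subset\R^l$. The partial derivatives of $g$ are ratios of Pl\"ucker coordinates, and so are bounded by $1$ in absolute value.

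Fix $r$. Take $R$ from the local rule for the negligible family of unions of $C$ hyperplanes. Put $R'=R+2\rho$ and $\eta=\epsilon/(2mR')$. Partition $U$ into boundedly many tame sets, on each of which every partial derivative of $g$ varies by at most $\eta$. Let $U'$ be the union of their interiors, and let
\[
Z'=\overline Z\setminus\operatorname{graph}(g|_{U'}).
\]
The sets $Z'$ form a tame family of sparse sets of dimension $<l$. By induction, the family of the sets $N_{\rho+mR'}(Z')$ is negligible.

Consider a nonempty pattern $P\subset N_\rho(Z)\setminus N_{\rho+mR'}(Z')$ of diameter $\le R$. Choose $z=(u,g(u))\in Z$ within $\rho$ of a point of $P$. Then $z\notin N_{mR'}(Z')$. We claim that the cube $B=u+[-R',R']^l$ lies in $U'$. Otherwise, follow a segment in $B$ from $u$ to its first point outside $U'$. The lift of this segment to $Z$ has length $\le mR'$ and tends to a point of $Z'$, a contradiction.

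Being connected, $B$ lies in one of the interiors forming $U'$. Let $T$ be the graph over $B$ of the affine approximation to $g$ at $u$. The Hausdorff distance between $T$ and $\operatorname{graph}(g|_B)$ is at most $m\eta R'=\epsilon/2$, so \eqref{eq:flat} applies to $T$. Each point of $P$ is within $\rho$ of a point of $Z$, and that point is within $R'$ of $z$ and hence lies over $B$. Thus $P\subset N_{\rho+1}(T)$, and $P$ lies in a union of $C$ hyperplanes.

By the local rule, the family of the sets $N_\rho(Z)\setminus N_{\rho+mR'}(Z')$ is $r$-negligible. The union rule completes the induction.

\paragraph{Step 5: Proof of \eqref{eq:goal}.} Fix $r$. By Step 3, there is $0<\epsilon\le1$ such that the sets $N_\epsilon(\partial W)$ form an $r$-negligible family. The $\epsilon$-neighborhood of $Z=W\setminus N_\epsilon(\partial W)$ lies in $W$, and $W$ misses a coset of $\Z^m$. So the sets $Z$ are sparse, and they form a negligible family by Step 4. By the union rule, the family of the sets $W$ is $r$-negligible. \qed

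\section{Proof of Theorem \ref{th:lower}}\label{app:lower}
\paragraph{Part 1: Wild maps are generic.} Let $\mathcal F_n$ be the set of $f$ for which there is a curve $\gamma:[0,1/n]\to Q$ of unit Euclidean speed such that $\gamma'$ and $f\circ\gamma$ are $n$-Lipschitz. This set is closed, by the Arzel\`a--Ascoli theorem. Suppose that the graph of $f$ contains a regular $C^2$ arc. The projection of the arc to $Q$ is injective, and so has nonzero velocity on a subarc. Hence $f\in\mathcal F_n$ for some $n$.

Let $\psi(x)$ be the Euclidean distance from $x$ to $\Z^d$. It is nonconstant on every segment. By periodicity and compactness, it varies by at least some $c>0$ on every unit segment. Given a Lipschitz map $f$, add $N^{-1/2}\psi(Nx)$ to its first component. For any unit-speed $\gamma$ with $n$-Lipschitz derivative, the curve $N\gamma|_{[0,1/N]}$ is within $O(n/N)$ of a unit segment. Along $\gamma|_{[0,1/N]}$ the perturbed map therefore varies by at least $cN^{-1/2}-O(1/N)$. For large $N$ this exceeds $n/N$. Thus $\mathcal F_n$ is nowhere dense.

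Next, fix a rational interior point $x_0\in Q$, an integer $n\ge1$, and a set $O$ from a countable base of nonempty open subsets of the unit sphere in $\R^{d+p}$. Consider the condition that the direction of $(x-x_0,f(x)-f(x_0))$ lies in $O$ for some $x$ with $0<|x-x_0|<1/n$. This condition is open in $f$. It is also dense: choose $(u,v)\in O$ with $u\ne0$, and modify $f$ slightly so that $f(x_0+tu)=f(x_0)+tv$ for a small $t>0$. For a residual set of $f$, the secant directions at every such $x_0$ therefore accumulate on the whole sphere.

Suppose that the graph of such an $f$ is covered by countably many $C^1$ submanifolds of positive codimension. These are $\sigma$-compact, so by Baire's theorem one of them contains the graph over an open subset of $Q$. The secant directions there accumulate only in a proper subspace, a contradiction.

\paragraph{Part 2: The bounds on $k$.} Let $f$ be wild, with graph $\Gamma$, and let $f_{\w_i}\to f$ uniformly. Fix a nonprincipal ultrafilter on $\mathbb N$. ``Almost all $i$'' and limits of sequences of closed sets will refer to this ultrafilter.

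\begin{lemma}\label{lm:small}
For every tame family of subsets of $\R^{d+p}$ and every $\eta>0$ there is $\delta>0$ with the following property. If a member of the family lies in $N_\delta(\Gamma)$, then all its connected components have diameter $<\eta$.
\end{lemma}
\begin{proof}
Otherwise there are components of diameter $\ge\eta$ lying in $N_{1/n}(\Gamma)$, for $n=1,2,\ldots$ A Hausdorff limit of their closures is a connected subset of $\Gamma$ of diameter $\ge\eta$. It is tame by (T1) and (T2). Being infinite, it contains a regular $C^2$ arc, contrary to wildness.
\end{proof}

\paragraph{Step 1: Real indices.} For $\nu\in\R^k$, let $A(\w,\nu)$ be the set of $(x,y)\in Q\times\R^p$ for which there is $t\in[0,1)^k$ with
\begin{align*}
\nu_j+t_j&=g_j\big(x,\w,\s(t_1),\ldots,\s(t_{j-1})\big),\qquad j=1,\ldots,k,\\
y&=g_{k+1}\big(x,\w,\s(t_1),\ldots,\s(t_k)\big).
\end{align*}
Only bounded arguments of $\s$ occur here, so this condition is definable jointly in $\w,\nu,x,y$. For $n\in\Z^k$, comparison with \eqref{eq:formula} by induction on $j$ gives
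\begin{equation}\label{eq:pieces}
A(\w,n)=\{(x,f_\w(x)):\lfloor\theta(x)\rfloor=n\},\qquad \theta=(\theta_1,\ldots,\theta_k).
\end{equation}
For $a\in\R^{d+p}$ and $\delta>0$ put
\[
W(\w,a,\delta)=\{\nu\in\R^k:a\in N_\delta(A(\w,\nu))\}.
\]
These sets form a tame family and increase with $\delta$. By \eqref{eq:pieces}, $W(\w,a,\delta)$ meets $\Z^k$ if and only if $a\in N_\delta(\operatorname{graph}f_\w)$.

\paragraph{Step 2: The dimension count.} For each rational subspace $E\subset\R^k$ let $\Lambda=\Z^k\cap E$. Fix a decomposition $\Z^k=\Lambda\oplus\Lambda'$ and a closed fundamental parallelepiped $\Pi\subset E$ of $\Lambda$. For a finite set $F\subset\Lambda$ and a vector $c$ in the real span of $\Lambda'$, define
\[
Y(\w,\delta,c)=\{a\in\R^{d+p}:\ \nu+\Pi\subset W(\w,a,\delta)+F\ \text{ for some }\nu\in c+E\}.
\]
For fixed $E$ and $F$, this condition is definable jointly in $\w,\delta,c,a$. If $c\in\Lambda'$, then any such set $\nu+\Pi$ contains a point of $\Z^k$, and hence so does $W(\w,a,\delta)$. Therefore
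\begin{equation}\label{eq:near}
Y(\w,\delta,c)\subset N_\delta(\operatorname{graph}f_\w)\qquad\text{for all }c\in\Lambda'.
\end{equation}

Using (T1), choose definably a finite subset of $Y(\w,\delta,c)$ meeting all its components. Let $X(\w,\delta)$ be the union of these finite sets over all \emph{real} $c$ in the span of $\Lambda'$. The sets $X(\w,\delta)$ form a tame family and have dimension $\le k-\dim E$. By (T2), the set
\[
X_{E,F}=\lim_{j}\lim_{i}\overline{X(\w_i,1/j)}
\]
is tame, and $\dim X_{E,F}\le k-\dim E$.

Say that $a\in\Gamma$ has \emph{type} $(E,F)$ if, for every $\delta>0$ and almost all $i$, there is $n\in\Z^k$ with
\begin{equation}\label{eq:type}
n+\Pi\subset W(\w_i,a,\delta)+F.
\end{equation}
We claim that every point of type $(E,F)$ belongs to $X_{E,F}$. Indeed, \eqref{eq:type} implies that $a\in Y(\w_i,\delta,c)$ for some $c\in\Lambda'$. By \eqref{eq:near}, this set lies in $N_{2\delta}(\Gamma)$ once $i$ is large. Given $\eta>0$, Lemma~\ref{lm:small} shows that its component through $a$ has diameter $<\eta$, provided that $\delta$ is small. So $a$ is within $\eta$ of $X(\w_i,\delta)$ for all small $\delta$ and almost all $i$. Taking both limits and letting $\eta\to0$ proves the claim.

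Every point of $\Gamma$ has type $(\{0\},\{0\})$, by the last sentence of Step 1. Hence $\Gamma$ lies in a tame set of dimension $\le k$. Since $f$ is wild, $k\ge d+p$.

\paragraph{Step 3: Continuity gives a family that is not thin.} From now on the formula is continuous. Fix $a=(x_0,f(x_0))\in\Gamma$. Let $\mathcal P$ consist of the finite sets $P\subset\Z^k$ such that, for every $\delta>0$ and almost all $i$, the set $W(\w_i,a,\delta)$ contains an integer translate of $P$. This family is closed under integer translations and under taking subsets. We claim that it is not thin.

Suppose that it is thin, and take $R$ from Lemma~\ref{lm:thin}(2) with $r=1$. If a finite set is not in $\mathcal P$, then for some $\delta$ and almost all $i$ no integer translate of it lies in $W(\w_i,a,\delta)$. Up to translation, there are finitely many lattice sets of diameter $\le R$. So there is a single $\delta>0$ such that, for almost all $i$, every subset of $\Z^k\cap W(\w_i,a,\delta)$ of diameter $\le R$ belongs to $\mathcal P$. For these $i$, the set $\Z^k\cap W(\w_i,a,\delta)$ is $(1,L)$-colorable, with $L$ independent of $i$.

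Choose a closed cube $Q'\subset Q$ containing $x_0$, of side $h>0$, over which the graph of $f_{\w_i}$ is within $\delta$ of $a$ for all large $i$. Fix a large $i$ for which the coloring exists. By \eqref{eq:pieces}, $\lfloor\theta(x)\rfloor\in W(\w_i,a,\delta)$ for all $x\in Q'$. Since $\theta$ is continuous, we can subdivide $Q'$ by a grid so fine that $\theta$ varies by less than $1$ on each closed grid cube. Give each grid vertex $x$ the color of $\lfloor\theta(x)\rfloor$.

The $d$-dimensional Hex theorem \cite{gale} states that any coloring of $\{0,\ldots,M\}^d$ with $d$ colors has a monochromatic $1$-chain joining two opposite faces. The map $\lfloor\theta\rfloor$ sends such a chain of grid vertices to a monochromatic $1$-chain in $\Z^k$, which has diameter $\le L$. Join consecutive vertices by segments. We obtain a path between opposite faces of $Q'$ on which $\lfloor\theta\rfloor$ takes at most $(2L+3)^k$ values.

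Each set $A(\w_i,n)$, $n\in\Z^k$, has at most $C$ components, with $C$ independent of $i$ and $n$. By \eqref{eq:pieces} and Lemma~\ref{lm:small}, these components have diameter $\le\eta_i$, where $\eta_i\to0$. The path is thus covered by $C(2L+3)^k$ sets of diameter $\le\eta_i$. Projecting to the coordinate axis that it traverses, we get $h\le C(2L+3)^k\eta_i$. This is false for large $i$, which proves the claim.

\paragraph{Step 4: Conclusion.} Apply Theorem~\ref{th:lattice} to $\mathcal P$ and to the tame family of all sets
\[
\big(W(\w,a,\delta)-\nu\big)\cap[-b,b]^k,\qquad \delta>0,\quad \nu\in\R^k,\quad b>0,
\]
with arbitrary $\w$. We obtain a rational subspace $E$ with $\dim E\ge d$ and a set $P\in\mathcal P$ satisfying \eqref{eq:cover}. Choose $b$ with $P\subset[-b,b]^k$, and let $F=\Lambda\cap N_b(\Pi)$, a finite set.

For every $\delta>0$ and almost all $i$, there is $n\in\Z^k$ such that $P$ lies in
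\[
W'=\big(W(\w_i,a,\delta)-n\big)\cap[-b,b]^k .
\]
By \eqref{eq:cover}, $\Pi\subset W'+\Lambda$. Since $W'\subset[-b,b]^k$, in fact $\Pi\subset W'+F$. This gives \eqref{eq:type}, so $a$ has type $(E,F)$ and belongs to $X_{E,F}$.

The point $a\in\Gamma$ was arbitrary, and there are only countably many pairs $(E,F)$. Hence $\Gamma$ is covered by countably many tame sets of dimension $\le k-d$. Since $f$ is wild, $k-d\ge d+p$. \qed

\end{document}
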